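# Two Samples Are Enough: Simulating Parameter Sharing via Representation Consensus in Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning can couple its clients by overwriting their feature extractors with shared weights, or by asking each extractor only to match a server model on local samples. The second mechanism, representation consensus, looks far weaker: in a kernel model, a client with $N$ samples and $p$ features can move in only $Np$ directions. We prove that in deep networks it can simulate the first mechanism with polynomial overhead. Consider a tanh extractor of any fixed depth in which each layer is at least two units wider than the previous one. Using two local samples, a server that knows the client's state can drive ordinary gradient steps from any well-conditioned network exactly to any other with the same first layer. The number of rounds is polynomial in the width. If the samples span the input space, the first layer can be prescribed too. The weights can also be made to follow any well-conditioned trajectory to accuracy $\epsilon$ at cost $\epsilon^{-C}$, where $C$ depends on neither width nor depth. We show that no such exponent exists when consensus is imposed on a bounded number of predictions.

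## 1 Introduction

Federated learning (FL) trains models on data held by $M$ clients, with a server coordinating them. When the clients' distributions differ, a common design splits each model into a feature extractor $u$ and a personal head $v_i$, and solves

$$\min_{u,\{v_i\}}\ \frac1M\sum_{i=1}^M f_i(u,v_i),\tag{1}$$

where $f_i$ is the empirical loss of client $i$ (Collins et al., 2021). The server then overwrites every local extractor in every round.

The paper *Consensus Optimization at Representation* (FedReCo) proposed a looser coupling. Client $i$ keeps its own extractor $h(\cdot\,;u_i)$, the server broadcasts a probe model $h_0$, and the client descends on

$$f_i(u_i,v_i)+\frac\lambda2H_i,\qquad H_i=\frac1{N_i}\sum_{n=1}^{N_i}\|h(x_n;u_i)-h_0(x_n)\|^2,\tag{2}$$

where $x_1,\dots,x_{N_i}$ are its inputs. That paper proves convergence to a stationary point. Its purpose, though, is that clients should acquire shared knowledge without being overwritten, and stationarity does not tell us whether they can. Everything a client learns from the others passes through the values of $h_0$ on its own samples. This leads to our first question:

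*Q1: How much of a model can pass through representation consensus on a few samples in a polynomial number of rounds?*

Federated distillation uses the same kind of penalty on predictions (Li & Wang, 2019). Predictions have a few coordinates, while a representation has about as many as a hidden layer. This leads to our second question:

*Q2: Is consensus at the representation provably more powerful than consensus at the prediction?*

Our contributions are as follows.

- For widening tanh networks of fixed depth, two samples and polynomially many rounds suffice to set all weights above the first layer exactly (Theorem 2). The bound does not depend on the number of clients or their heterogeneity.
- The client can track any well-conditioned weight trajectory to accuracy $\epsilon$, with an absolute exponent of $1/\epsilon$. The required targets are computable in polynomial time (Theorem 1).
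- Both results follow from a structural fact. Lie brackets of *bounded* length of the sample gradients span all admissible weight directions, with a quantitative bound on their conditioning (Proposition 1).
- With a bounded number of matched outputs, the tracking exponent grows without bound with the size of the network (Theorem 3).

These are results on what the protocol permits. The server must know the client's state, and our exponents are large, so we do not propose a practical training method.

## 2 Related Works

**Function-Space Consensus in FL.** Afonin & Karimireddy (2022) analyze federated distillation in kernel regression. They identify a projection onto the receiver's data as the source of lost knowledge. We show that deep networks can escape this limitation at polynomial cost.

**Teaching through Labels.** Lessard et al. (2019) treat sequential teaching as optimal control, and Liu et al. (2021) teach by synthesizing labels. Their guarantees rest on linearity or convexity-type conditions. Experiments show that labels alone can implant backdoors (Jha et al., 2023), and that distillation on unrelated inputs can transmit traits and capabilities (Cloud et al., 2025; Dubiński et al., 2026). Li et al. (2026) give a kernel-based account of the latter effect.

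**Geometric Control of Training.** The closest theory studies the Lie algebra generated by a network's gradients. Marcotte et al. (2023) use it to count conservation laws. Zhao et al. (2025) use it to classify the invariant manifolds of generic two-layer networks. *Beyond Homogeneity* (arXiv:2612.50600) rules out conservation laws at every depth outside an exceptional class of activations. These results concern what is invariant over all datasets, and they do not bound the time needed to move between networks. Generating all directions does not by itself give an efficient procedure, because the brackets needed may be long or badly conditioned. We know of no earlier bound polynomial in the width for steering a deep nonlinear network through its targets on a constant number of inputs.

We take the Lie algebra viewpoint from these works. Moving along brackets by commutators goes back to Chow (1939). Its use in motion planning, and its cost, were studied by Lafferriere & Sussmann (1993) and Jean (2001). Splitting a weight matrix into its Gram matrix and a rotation is suggested by the balancedness laws of linear networks (Arora et al., 2018).

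## 3 Motivation and Problem Statement

### 3.1 Directions Available to a Client

Fix a client and drop the subscript of $u_i$. One gradient step on (2) with learning rate $\eta$ is

$$u\leftarrow u+\sum_n X_{n,r_n}(u),\qquad X_{n,r}=\nabla_u\langle r,h(x_n;u)\rangle,\tag{3}$$

with *residuals*

$$r_n=\frac{\eta}{N_i}\Big(\lambda\big(h_0(x_n)-h(x_n;u)\big)-g_n\Big).\tag{4}$$

Here $g_n$ is the gradient of the loss of sample $n$ with respect to its representation.

If $h$ is linear in $u$ and has $p$ outputs, the vector fields $X_{n,r}$ are constant. The client then stays in an affine space of dimension at most $N_ip$, whatever the server does. In a deep network the fields vary with $u$. Following $X,Y,-X,-Y$ for time $t$ each produces a displacement of about $t^2[X,Y]$, where $[X,Y]=(DY)X-(DX)Y$. We must determine how many such nestings are needed, and how small the resulting vectors can be.

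### 3.2 The Steering Problem

Let $\sigma=\tanh$. The extractor has $L\ge2$ layers of widths $m_1,\dots,m_L=p$:

$$y_n^0=x_n\in\mathbb R^d,\qquad z_n^\ell=W_\ell y_n^{\ell-1}+b_\ell,\qquad y_n^\ell=\sigma(z_n^\ell),\qquad h(x_n;u)=z_n^L.$$

Write $\bar y=(y,1)$. We use $N\ge2$ of the client's inputs and keep all other residuals at zero. Each row of $(W_1,b_1)$ can then change only within $\operatorname{span}(\bar x_1,\dots,\bar x_N)$. Let $\mathcal T$ be the space of parameter displacements obeying this one restriction. Starting from $u^0$, the client cannot leave $u^0+\mathcal T$.

In each round, a client updates its head by any rule and takes one full-batch step (3), with any fixed $\eta,\lambda>0$. We make two assumptions about the server.

1. It knows each client's inputs, current weights and vectors $g_n$. This holds, for example, in pure distillation on public inputs from a known initialization.
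2. Its probe can take prescribed values on all the clients' inputs, which are distinct. A tanh network suffices if its last hidden layer has as many units as there are inputs, since its feature matrix can be made invertible (Pinkus, 1999, Section 5).

By (4), a single broadcast then realizes any residuals for all clients at once. It is therefore enough to steer one client. A client that finishes early receives zero residuals.

## 4 Steering Algorithm

### 4.1 Algorithm Description

List the fields $X_{n,e_k}$ as $F_1,\dots,F_{Np}$. An *elementary round of size* $|\alpha|$ is an update $u\leftarrow u+\alpha F_a(u)$. It uses one coordinate of one residual.

Let $\mathbf B(u)$ be the matrix whose columns are the iterated brackets $F_I(u)$ of length $1\le|I|\le s$. Here $s$ is the absolute constant of Proposition 1. Each bracket has a *word* in the letters $\pm F_a$, obtained by replacing every Lie bracket with a group commutator. We write $\mathbf B^+$ for the pseudoinverse.

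---

**Algorithm 1** Steering by representation targets

**Input:** spacing $\gamma$; waypoints $w_0=u^0,w_1,\dots,w_R$ with $\|w_j-w_{j-1}\|\le\gamma$

For $j=1,\dots,R$:

1. Set $v=w_j-u$ and $c=\mathbf B(u)^+v$.
2. For each bracket $I$, in a fixed order:
   - Set $t_I=|c_I|^{1/|I|}$. Take the word of $I$ if $c_I\ge0$, and its inverse otherwise.
   - For each letter $\pm F_a$, run $\lceil1/\gamma\rceil$ elementary rounds along $F_a$ with $\alpha=\pm t_I/\lceil1/\gamma\rceil$.

---

### 4.2 Computation, Communication, and Privacy

Since $s$ is constant, $\mathbf B$ has polynomially many columns, each involving network derivatives of bounded order. The server therefore performs polynomially many real operations per round. It sends one probe per round, as in FedReCo. Known mini-batch schedules that visit every sample once per epoch are also covered: the server uses zero residuals until the required sample is drawn.

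The algorithm uses no messages from the clients. Thus, once the server knows a client's state, neither adding noise to those messages nor refusing to copy weights protects the integrity of the personal extractor. When $g_n=0$, a round of size at most $\epsilon$ has $H_i\le N_i\epsilon^2/(\eta\lambda)^2$. The extractor can then be replaced while the consensus penalty stays arbitrarily small.

## 5 Convergence Analysis

We collect all size and conditioning bounds in one parameter $\Lambda\ge3$.

**Assumption 1** (Widening layers). We have $m_1\ge2$, $m_\ell\ge m_{\ell-1}+2$ for $2\le\ell\le L$, and $p\le\Lambda$.

**Assumption 2** (Nondegenerate samples). We have $2\le N\le\Lambda$. The Gram matrix of $\bar x_1,\dots,\bar x_N$ has eigenvalues in $[\Lambda^{-1},\Lambda]$, and $|\langle\bar x_1,\bar x_2\rangle|\ge\Lambda^{-1}$.

**Definition 1.** An extractor is *$\Lambda$-regular* if:

- for $\ell\ge2$, the singular values of $W_\ell$ lie in $[\Lambda^{-1},\Lambda]$ and $\|b_\ell\|\le\Lambda$;
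- for $\ell<L$ and $n\le N$, $\|z_n^\ell\|_\infty\le\log\Lambda$;
- $\|z_1^1-z_2^1\|\ge\Lambda^{-1}$.

Any two distinct images with pixels in $[0,1]$ satisfy Assumption 2, with $\Lambda$ polynomial in $d$ and their inverse distance. For such inputs, Gaussian initialization with variance $1/\text{fan-in}$ and zero biases is regular with probability $0.99$ for polynomial $\Lambda$. Indeed, its pre-activations are conditionally Gaussian with variance at most one, and the least singular value bound of Edelman (1988) applies to a square submatrix of each $W_\ell$.

Below, $C$ denotes an absolute constant that may change from line to line. All three statements are under Assumptions 1 and 2, with $\epsilon\in(0,1)$.

**Proposition 1** (Short brackets suffice). *There is an absolute constant $s$ such that, at every $\Lambda$-regular $u$, the matrix $\mathbf B(u)$ has range $\mathcal T$ and $\|\mathbf B(u)^+\|\le\Lambda^{CL^2}$.*

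**Theorem 1** (Tracking). *Let $\Gamma\subset u^0+\mathcal T$ be a curve of $\Lambda$-regular extractors from $u^0$ to $u^\star$, of length $|\Gamma|$. There is a sequence of at most*

$$(1+|\Gamma|)\,\Lambda^{CL^2}\epsilon^{-C}\tag{5}$$

*elementary rounds, each of size at most $\epsilon$, whose iterates traverse $\Gamma$ within distance $\epsilon$ and end exactly at $u^\star$. Algorithm 1 achieves the same guarantees with final error at most $\epsilon$.*

**Theorem 2** (Exact consensus). *Let $u^0$ and $u^\star\in u^0+\mathcal T$ be $\Lambda$-regular. Then at most $\Lambda^{CL^2}\epsilon^{-C}$ elementary rounds of size at most $\epsilon$ take $u^0$ exactly to $u^\star$. If $u^\star$ satisfies only the upper bounds in Definition 1, at most $(\Lambda^L/\epsilon)^{CL^2}$ such rounds bring the client within $\epsilon$ of it.*

The proofs are in Appendices A and B.

Theorem 2 answers Q1. Suppose the clients start from regular extractors with a common first layer, and each has two samples satisfying Assumption 2. All of them can be brought to the same prescribed regular extractor with that first layer, such as one trained on the pooled data. They then agree on every input. With $N=d+1$, the space $\mathcal T$ is the whole parameter space, and the condition on the first layer disappears. In either case, overwriting an extractor as in (1) can be simulated by polynomially many rounds of (2) at fixed depth.

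Some dependence on the width is necessary. The endpoints of $T$ rounds form a smooth image of $\mathbb R^{TNp}$, which has measure zero unless $T\ge\dim\mathcal T/(Np)$.

## 6 Comparison with Consensus at Prediction

The exponent of $1/\epsilon$ in (5) is the same for all widths and depths. This is impossible when few outputs are matched.

**Theorem 3** (Lower bound). *Consider any smooth model whose updates are arbitrary linear combinations of $q$ gradient fields, all lying in a space $\mathcal T$ of dimension $D$. Let $k\ge0$ be an integer with $(q+1)^{2^k}\le D$. Every nonempty open subset of $u^0+\mathcal T$ contains a segment such that traversing it within distance $\epsilon$ requires $\Omega(\epsilon^{-(k+1)})$ rounds as $\epsilon\to0$.*

The proof is in Appendix C. To answer Q2, attach a fixed ten-class head to the extractor of Theorem 1, and match only its predictions on the same two samples. Then $q=20$, and some regular segments have tracking exponent greater than $\log_2\log_{21}D$. No bound of the form (5) can hold, even with an arbitrary width-dependent factor.

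## 7 Conclusions

For widening tanh networks of fixed depth, representation consensus on two samples simulates parameter sharing above the first layer with polynomial overhead. Its tracking guarantee has no counterpart for a bounded number of predictions. Our proof does not cover constant or decreasing widths, ReLU activations, or a server that does not know the client's state. The optimal dependence on depth also remains open.

## A Proof of the Tracking Bound

### A.1 Proof Outline of Theorem 1

We use orthonormal coordinates on $u^0+\mathcal T$. Let $\theta_\ell$ collect the first $\ell$ layers, and put

$$D_n^\ell=\operatorname{diag}\sigma'(z_n^\ell),\qquad X^\ell_{n,r}=\nabla_{\theta_\ell}\langle r,z_n^\ell\rangle.$$

When a layer $\ell\ge2$ is fixed, we abbreviate $W=W_\ell$, $y_n=y_n^{\ell-1}$ and $J_n=\partial y_n/\partial\theta_{\ell-1}$. In the coordinates $(\theta_{\ell-1},W_\ell,b_\ell)$, backpropagation reads

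$$X^\ell_{n,r}=\big(J_n^\top W^\top r,\ ry_n^\top,\ r\big),\qquad J_n^\top g=X^{\ell-1}_{n,\,D_n^{\ell-1}g}.\tag{6}$$

Since $\sigma'(z)\ge e^{-2|z|}$, every regular point satisfies

$$D_n^\ell\succeq\Lambda^{-2}I\quad(1\le\ell<L),\qquad \|y_1^\ell-y_2^\ell\|\ge\Lambda^{-3L}\quad(0\le\ell<L).\tag{7}$$

**Tame functions.** All functions below are smooth on the open set where $W_2,\dots,W_L$ are injective and $z_1^1\ne z_2^1$. We call one *tame* if, at regular points, its derivatives of each order $k\ge0$ are bounded by $\Lambda^{C_kL}$. The constants $C_k$ must be uniform over architectures and data.

By the chain rule, $z_n^\ell$, $y_n^\ell$ and $J_n$ are tame. Tameness is preserved by sums of $\Lambda^{C}$ terms, products and derivatives. It is also preserved by inverting a scalar or matrix whose least singular value is at least $\Lambda^{-CL}$.

**Attainable fields.** A field is *attainable at depth $\ell$* if it is a combination, with tame coefficients, of brackets of the $X^\ell_{n,e_k}$ whose length is bounded by an absolute constant. Attainable fields are tame. They are closed under sums of $\Lambda^C$ terms, tame multiples and brackets, the last by the identity

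$$[fX,gY]=fg[X,Y]+f(Xg)Y-g(Yf)X.$$

Each operation may increase the constants. We nest only an absolute number of these operations, regardless of $L$.

For tame vectors $r,r'$, we put $X_{n,r}=\sum_a r_aX_{n,e_a}$ and

$$[\![X_{n,r},X_{n',r'}]\!]=\sum_{a,c}r_ar'_c\,[X_{n,e_a},X_{n',e_c}].$$

This field is attainable. At each point it equals the bracket computed with $r,r'$ held constant.

The proof rests on four lemmas.

**Lemma 1** (Lifting). *Let $\ell<\ell'$. Every field attainable at depth $\ell$ is the $\theta_\ell$-component of a field attainable at depth $\ell'$.*

**Lemma 2** (Rigid motions). *For $\ell\ge2$, every tame field $(0,\dot W,\dot b)$ with $W^\top\dot W$ antisymmetric is attainable at depth $\ell$.*

**Lemma 3** (Gram matrix). *For $1\le\ell<L$ and $k,j\le m_\ell$, some field attainable at depth $\ell+1$ fixes $\theta_\ell$ and changes $W_{\ell+1}^\top W_{\ell+1}$ at rate $E_{kj}=e_ke_j^\top+e_je_k^\top$.*

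*Proof of Proposition 1.* The coordinate fields of layer 1 are attainable at depth 1 by Assumption 2. Now take a coordinate field of layer $\ell\ge2$. Subtract a tame combination of the fields from Lemma 3 to cancel its effect on $W_\ell^\top W_\ell$. Lemma 2 covers the remainder, so this coordinate field is attainable at depth $\ell$.

Lift all these fields to depth $L$. They form the columns of a matrix $I+Z$, where $Z$ is strictly block triangular with $L$ blocks and $\|Z\|\le\Lambda^{CL}$. Attainability gives $I+Z=\mathbf B\mathbf C$ for an absolute $s$, with $\|\mathbf C\|\le\Lambda^{CL}$. Hence $\mathbf C\sum_{j<L}(-Z)^j$ is a right inverse of $\mathbf B$ with norm at most $\Lambda^{CL^2}$. ∎

Let $\mathrm{Move}_u(v)$ be the displacement produced by one stage of Algorithm 1 that starts at $u$ with vector $v$.

**Lemma 4** (One stage). *Let $\gamma=(\epsilon\Lambda^{-C_1L^2})^s$ for a sufficiently large absolute $C_1$. Suppose $u$ is within $\gamma$ of a $\Lambda$-regular point, and $v\in\mathcal T$ has $\|v\|\le2\gamma$. Then $\mathrm{Move}_u$ is continuous and*

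$$\|\mathrm{Move}_u(v)-v\|\le\gamma/2.$$

*The stage stays within $\epsilon/2$ of $u$ and uses at most $\Lambda^{C}/\gamma$ rounds, each of size at most $\gamma$.*

*Proof of Theorem 1.* Place $R\le1+|\Gamma|/\gamma$ waypoints along $\Gamma$, ending at $u^\star$. By Lemma 4 and induction, each stage begins with $\|v\|\le3\gamma/2$ and ends within $\gamma/2$ of its waypoint. This proves (5) and the guarantees for Algorithm 1.

To end exactly at $u^\star$, put $v^\star=u^\star-u$ at the start of the last stage. The continuous map $v\mapsto v^\star+v-\mathrm{Move}_u(v)$ sends the ball of radius $2\gamma$ in $\mathcal T$ into itself. By Brouwer's theorem it has a fixed point, and there $\mathrm{Move}_u(v)=v^\star$. ∎

### A.2 Proof of Lemma 1

Let $W_j^+=(W_j^\top W_j)^{-1}W_j^\top$ and

$$R_n=(W_{\ell'}^+)^\top(D_n^{\ell'-1})^{-1}\cdots(W_{\ell+1}^+)^\top(D_n^\ell)^{-1}.$$

Each factor is tame and has norm at most $\Lambda^2$. A derivative of order $k$ affects at most $k$ factors, so $R_n$ is tame.

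By (6), the field $X^{\ell'}_{n,R_ne_a}$ projects to $X^\ell_{n,e_a}$. Brackets of projectable fields project to the brackets of their projections. Substituting these lifts into the expression for the given field proves the lemma. ∎

### A.3 Proof of Lemma 2

Call $r$ *silent* at a point if $W^\top r=0$ there. A silent residual changes layer $\ell$ without reaching earlier layers. Let $P=I-WW^+$ be the projector onto silent vectors. Its rank is $\nu=m_\ell-m_{\ell-1}\ge2$. For silent $r$ and arbitrary $r'$, differentiating (6) gives

$$[\![X^\ell_{n,r},X^\ell_{n',r'}]\!]=\Big(\langle r,r'\rangle\big(J_{n'}^\top y_n-J_n^\top y_{n'}\big),\ -r\big(J_nJ_{n'}^\top W^\top r'\big)^\top,\ 0\Big).\tag{8}$$

For $n=n'=1$ the first component vanishes. Also, $\Theta=J_1J_1^\top\succeq(D_1^{\ell-1})^2$ has a tame inverse. Given a tame matrix $B$, take $r=Pe_a$ and $r'=-(W^+)^\top\Theta^{-1}B^\top e_a$, and sum over $a$. This shows that

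$$U_B=(0,PB,0)$$

is attainable. For every tame vector $c$, so is

$$T_c=X^\ell_{1,Pc}-U_{cy_1^\top}=(0,0,Pc).$$

Along $U_B$, the projector changes at rate $-PBW^+-(W^+)^\top B^\top P$. Therefore, modulo fields of the forms $U_B$ and $T_c$,

$$\sum_a\big[U_{e_ae_i^\top},U_{e_ae_j^\top}\big]\equiv\big(0,\ -\nu(W^+)^\top(e_ie_j^\top-e_je_i^\top),\ 0\big),$$

$$\sum_a\big[U_{e_ae_i^\top},T_{e_a}\big]\equiv\big(0,\ 0,\ -\nu(W^+)^\top e_i\big).$$

Finally, $\dot W=P\dot W+(W^+)^\top W^\top\dot W$, and the same decomposition holds for $\dot b$. When $W^\top\dot W$ is antisymmetric, each term is a tame combination of the fields above. ∎

### A.4 Proof of Lemma 3

Write $z_n=z_n^\ell$, $K_{nn'}=\langle\bar y_n^{\ell-1},\bar y_{n'}^{\ell-1}\rangle$ and $\tau=1/\sigma'=\cosh^2$. For $\ell\ge2$, keep the projector $P$ of $W_\ell$ from Lemma 2. For $\ell=1$, set $P=I$ and $\nu=m_1$, and call every vector silent. The depth-1 fields are constant, so their brackets vanish.

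**Step 1: adjoining the Gram matrix.** Introduce a symmetric matrix variable $G$. Extend $X^\ell_{n,r}$ to a field $\tilde X_{n,r}$ on $(\theta_\ell,G)$ by

$$\dot G=V_r(z_n),\qquad V_r(z)_{ac}=r_a\tau(z_a)\sigma(z_c)+r_c\tau(z_c)\sigma(z_a).$$

By (6), the lift of $X^\ell_{n,r}$ to depth $\ell+1$ in Lemma 1 projects to $\tilde X_{n,r}$ under $G=W_{\ell+1}^\top W_{\ell+1}$.

Call a matrix function $S(\theta_\ell)$ *available* if the field $(\dot\theta_\ell,\dot G)=(0,S)$ is attainable from the $\tilde X_{n,e_a}$, with coefficients depending only on $\theta_\ell$. It suffices to show that every $E_{kj}$ is available.

If $S$ is available and $Y$ is attainable at depth $\ell$, then the derivative $YS$ is available. To see this, replace each $X$ by $\tilde X$ in the expression for $Y$. The resulting field does not depend on $G$, so its bracket with $(0,S)$ is $(0,YS)$.

In particular, we can differentiate along a field $\beta_k$ that increases $z_{1k}$ and $z_{2k}$ at unit speed while fixing $P$, $K$ and the other neurons. For $\ell\ge2$, this is a bias direction from Lemma 2. For $\ell=1$, it is a constant field supplied by Assumption 2.

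For silent $r$, the field $X^\ell_{n,r}$ moves $z_{n'}$ at rate $K_{nn'}r$. Hence, for silent $r$ and $r'$, the $G$-component of $[\![\tilde X_{n,r},\tilde X_{n',r'}]\!]$ is

$$K_{nn'}\big(\partial_rV_{r'}(z_{n'})-\partial_{r'}V_r(z_n)\big),\tag{9}$$

where $\partial_r$ is the derivative in $z$ along $r$.

**Step 2: two rules.** Fix $k,j$, and let $\mathcal I$ consist of the tame scalars $f$ for which $fE_{kj}$ is available. This class is closed under sums, tame multiples and derivatives along attainable fields. We must prove that $1\in\mathcal I$.

*Cancellation.* Let $f,g$ be tame, and suppose $fg^e\in\mathcal I$ with $e\in\{1,2\}$. If $g^2+Yg\ge\Lambda^{-CL}$ for some attainable $Y$, then $f^2g^{e-1}\in\mathcal I$. This follows from

$$f^2g^{e-1}(g^2+Yg)=fg\cdot fg^e+\tfrac1e\big(f\,Y(fg^e)-(Yf)\,fg^e\big).$$

*Rotation.* Let $\ell\ge2$, and suppose $\phi(P)\in\mathcal I$ for a polynomial $\phi$ of bounded degree. Let $Q_\alpha$ be the rotation by angle $\alpha$ in a coordinate plane. Then $\phi(Q_{\pi/2}PQ_{\pi/2}^\top)\in\mathcal I$.

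Indeed, $\phi(Q_\alpha PQ_\alpha^\top)$ is a trigonometric polynomial in $\alpha$ of bounded degree. Its value at $\pi/2$ is a fixed linear combination of boundedly many of its derivatives at zero. These are derivatives of $\phi(P)$ along the generator of $W\mapsto Q_\alpha W$, which is attainable by Lemma 2.

**Step 3: off-diagonal entries.** Let $k\ne j$, $r=Pe_k$ and $r'=Pe_j$. By (8), the field $[\![\tilde X_{1,r},\tilde X_{1,r'}]\!]$ fixes $\theta_\ell$. Dividing (9) by $K_{11}\ge1$ gives an available matrix with entries

$$(r'_ar_c-r_ar'_c)\,\chi(z_{1a},z_{1c}),\qquad \chi(\xi,\zeta)=\tau(\xi)\sigma'(\zeta)-\sigma'(\xi)\tau(\zeta).$$

Applying $\beta_k\beta_j$ removes every entry except $(k,j)$ and $(j,k)$. With $\mu_{kj}=P_{kk}P_{jj}-P_{kj}^2$, we obtain

$$\mu_{kj}\,(\partial_\xi\partial_\zeta\chi)(z_{1k},z_{1j})\in\mathcal I.$$

For tanh we have the identities

$$\tau'''=4\tau',\qquad \tau''(\zeta)=2\cosh2\zeta,\qquad \sigma''''-4\sigma''=24\sigma\sigma'^2,\qquad (\partial+5\sigma)(\sigma\sigma'^2)=\sigma'^2.$$

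Together they give

$$\big(\partial_\xi+5\sigma(\xi)\big)\big(\partial_\xi^2-4\big)\partial_\zeta\,\big(\partial_\xi\partial_\zeta\chi\big)=-48\,\sigma'(\xi)^2\cosh2\zeta.$$

The right side has a tame reciprocal, and $\beta_k,\beta_j$ fix $\mu_{kj}$. Thus $\mu_{kj}\in\mathcal I$.

For $\ell=1$, we have $\mu_{kj}=1$. For $\ell\ge2$, at most two uses of the rotation rule put any given $\mu_{ac}$ in $\mathcal I$. The principal $2\times2$ minors of a rank-$\nu$ projector sum to $\binom\nu2\ge1$, so $1\in\mathcal I$.

**Step 4: diagonal entries.** Let $j=k$ and

$$S=Pe_ke_k^\top P-\nu^{-1}P_{kk}P.$$

Then $S=PSP$, $\operatorname{tr}S=0$ and $S_{kk}=(1-1/\nu)P_{kk}^2$. By (8) and the vanishing trace, the field $\sum_a[\![\tilde X_{1,Se_a},\tilde X_{2,Pe_a}]\!]$ fixes $\theta_\ell$. Remove its off-diagonal entries using Step 3. Since $V_r(z)_{aa}=r_a\sinh2z_a$, equation (9) leaves an available diagonal matrix with entries

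$$2K_{12}S_{aa}\big(\cosh2z_{2a}-\cosh2z_{1a}\big).$$

Applying $\beta_k^2+2\beta_k$ isolates entry $k$ and gives

$$K_{12}P_{kk}^2\big(e^{2z_{2k}}-e^{2z_{1k}}\big)\in\mathcal I.$$

Put $\Delta=z_{2k}-z_{1k}$. The last factor equals $2\Delta\int_0^1e^{2(z_{1k}+t\Delta)}dt$, and the integral is tame and at least $\Lambda^{-2}$. Therefore $K_{12}P_{kk}^2\Delta\in\mathcal I$.

We first cancel $K_{12}$. For $\ell=1$, Assumption 2 lets us take $Y=0$. For $\ell\ge2$, let $Y$ be a lift of the attainable field

$$\nabla K_{12}=J_1^\top y_2+J_2^\top y_1.$$

Its component in layer $\ell-1$ is

$$D_1^{\ell-1}y_2(\bar y_1^{\ell-2})^\top+D_2^{\ell-1}y_1(\bar y_2^{\ell-2})^\top.$$

The Gram matrix of $\bar y_1^{\ell-2},\bar y_2^{\ell-2}$ has determinant at least $\|y_1^{\ell-2}-y_2^{\ell-2}\|^2$ and trace at most $4\Lambda$. So (7) gives

$$YK_{12}=\|\nabla K_{12}\|^2\ge\Lambda^{-CL}\big(\|y_1\|^2+\|y_2\|^2\big).$$

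If $\|y_1\|^2+\|y_2\|^2\le1$, then $K_{12}\ge1/2$. In all cases $K_{12}^2+YK_{12}\ge\Lambda^{-CL}$, and cancellation gives $P_{kk}^4\Delta^2\in\mathcal I$.

Next take $Y=X^\ell_{2,e_k}-X^\ell_{1,e_k}=\nabla\Delta$. Then

$$Y\Delta=\|\nabla\Delta\|^2\ge\|y_2^{\ell-1}-y_1^{\ell-1}\|^2\ge\Lambda^{-6L}.$$

Cancelling $\Delta$ twice gives $P_{kk}^{16}\in\mathcal I$. For $\ell=1$, this function equals 1. For $\ell\ge2$, the rotation rule gives $\sum_aP_{aa}^{16}\in\mathcal I$. This sum is at least $\Lambda^{-16}$ because $\operatorname{tr}P\ge1$, so again $1\in\mathcal I$. ∎

The argument at layer $\ell$ uses only Lemmas 1 and 2, and never Lemma 3 at another layer. This is why the bracket length is independent of depth.

### A.5 Proof of Lemma 4

Choose $A=\Lambda^{C_0L^2}$ so large that the ball of radius $1/A$ around a $\Lambda$-regular point consists of $2\Lambda$-regular points. We also require $A$ to bound, on this ball, the number of brackets, $\|\mathbf B^+\|$, and the derivatives of the $F_a$ up to order $s+1$.

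We use the classical commutator formula (Mauhart & Michor, 1992). Following the word of a bracket $F_I$, with each letter run as an exact flow for time $t$, maps $u'$ to

$$u'+t^{|I|}F_I(u')+O(t^{|I|+1}).$$

The inverse word gives the opposite sign. A word has at most $4^s$ letters. For $t\le A^{-C}$, differentiating the flows bounds the $(|I|+1)$-st derivative in $t$ of their composition by $A^C$. The remainder is therefore at most $A^Ct^{|I|+1}$.

In the stage, $|c_I|\le2A\gamma$ and $t_I\le(2A\gamma)^{1/s}\le1$. All iterates and flows thus stay within $A^C\gamma^{1/s}$ of $u$. For large $C_1$, this is less than both $\epsilon/2$ and $1/(2A)$.

Replacing each flow by $\lceil1/\gamma\rceil$ Euler steps adds error at most $A^Ct_I^2\gamma$ per word. A word starting at $u'$ therefore has displacement

$$c_IF_I(u')+O(A^C\gamma^{1+1/s}).$$

It follows that every word starts within $A^C\gamma$ of $u$. Replacing $F_I(u')$ by $F_I(u)$ adds error at most $A^C\gamma^2$. Summing over $I$ and using $\mathbf B(u)c=v$, we get

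$$\|\mathrm{Move}_u(v)-v\|\le A^C\gamma^{1+1/s}\le\gamma/2.$$

There are at most $\Lambda^C$ brackets, which gives the round count. Each round has size at most $t_I\gamma\le\gamma$. Continuity in $v$ holds because $c$ is linear in $v$, and both choices of word reduce to the identity when $c_I=0$. ∎

## B Proof of Exact Consensus

For the first claim of Theorem 2, it suffices by Theorem 1 to join $u^0$ to $u^\star$ by a $\Lambda^4$-regular curve of length at most $\Lambda^C$.

Starting from either endpoint, scale $(W_\ell,b_\ell)$ continuously down by the factor $\Lambda^{-3}$, in the order $\ell=L,\dots,2$. While layer $\ell$ is scaled, the earlier layers are unchanged and its own pre-activations shrink. Later layers have already been scaled, so their pre-activations are at most $\Lambda^{-2}(\sqrt\Lambda+1)\le1$. All singular values stay in $[\Lambda^{-4},\Lambda]$.

Now connect the two scaled networks. For $\ell\ge2$, interpolate the biases linearly and use the polar decomposition $W_\ell=QS$. Interpolate the positive definite factors $S$ linearly. Since $m_\ell>m_{\ell-1}$, an element of $SO(m_\ell)$ takes one factor $Q$ to the other. Write it as $e^\Omega$, with $\Omega$ antisymmetric and $\|\Omega\|\le\pi$, and follow $e^{t\Omega}Q$. Singular values remain in $[\Lambda^{-4},\Lambda^{-2}]$, and pre-activations remain at most 1.

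By Assumption 2, the vectors $(z_n^1)_{n\le N}$ are coordinates for the first layer, with distortion at most $\Lambda$. Move $z_2^1$ toward $z_1^1$ until their distance is $1/\Lambda$. Rotate their difference to its target direction, which is possible because $m_1\ge2$. Move the other $z_n^1$ linearly to their targets, with $z_2^1$ following $z_1^1$, and then expand the difference. All coordinates remain at most $\log\Lambda+1$ in absolute value. The whole curve has length at most $\Lambda^C$, since $L,N,p\le\Lambda$.

For the second claim, let $\delta=\epsilon\Lambda^{-CL}$. Raise every singular value of $W^\star_2,\dots,W^\star_L$ that is below $\delta$ to $\delta$. If necessary, move $z_2^1$ by at most $2\delta$ so that its distance from $z_1^1$ is at least $\delta$. For large $C$, this changes the parameters by at most $\epsilon$ and each pre-activation by at most 1. The new target is $(1/\delta)$-regular, so the first claim applies with $1/\delta$ in place of $\Lambda$. ∎

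## C Proof of the Lower Bound

Let $\mathcal F_0$ consist of the $q$ gradient fields, and set

$$\mathcal F_{j+1}=\mathcal F_j\cup\{(DY)X:X,Y\in\mathcal F_j\}.$$

Then $|\mathcal F_j|+1\le(q+1)^{2^j}$, so $|\mathcal F_k|<D$. Let $\mathcal D_j(u)$ be the span of $\mathcal F_j$ at $u$.

By lower semicontinuity of rank, the given open set contains a point near which $\mathcal D_0,\dots,\mathcal D_k$ all have constant rank. Take it as the origin, and choose a unit vector $e\in\mathcal T$ orthogonal to $\mathcal D_k(0)$. For $j<k$ and smooth fields $X,Y$ in $\mathcal D_j$, both $(DY)X$ and $[X,Y]$ lie in $\mathcal D_{j+1}$.

**An almost conserved quantity.** We construct a polynomial $\Phi(u)=\langle e,u\rangle+O(\|u\|^2)$ such that

$$X\Phi=O(\|u\|^{k+1-j})\quad\text{for every smooth field }X\text{ in }\mathcal D_j,\quad 0\le j\le k.\tag{10}$$

The choice $\Phi=\langle e,u\rangle$ handles $j=k$. Suppose (10) holds for all indices above $j$, and put $i=k-j$. Choose a frame $X_a$ of $\mathcal D_j$ and linear coordinates in which $X_a(0)=\partial_a$. Then $X_a\Phi=O(\|u\|^i)$. Let $f_a$ be its Taylor term of degree $i$.

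Since $[X_a,X_c]\Phi=O(\|u\|^i)$, comparing terms of degree $i-1$ gives $\partial_af_c=\partial_cf_a$. Apply the Poincaré lemma, treating the remaining coordinates as parameters. It gives a homogeneous polynomial $\Psi$ of degree $i+1$ with $\partial_a\Psi=f_a$. Replacing $\Phi$ by $\Phi-\Psi$ proves (10) for $j$ and preserves it for larger indices.

**Progress in one round.** For fields $Y_1,\dots,Y_i$ in $\mathcal D_j$ with $i+j\le k+1$, we claim that

$$D^i\Phi[Y_1,\dots,Y_i]=O(\|u\|^{k+2-i-j}).$$

The case $i=1$ is (10). The induction step follows from

$$D^i\Phi[Y_1,\dots,Y_i]=Y_i\big(D^{i-1}\Phi[Y_1,\dots,Y_{i-1}]\big)-\sum_{l<i}D^{i-1}\Phi[\dots,(DY_l)Y_i,\dots].$$

Taylor's formula now gives

$$\Phi(u+v)-\Phi(u)=O(\epsilon^{k+2})\quad\text{whenever }v\in\mathcal D_0(u)\text{ and }\|u\|,\|v\|\le5\epsilon.\tag{11}$$

**Counting rounds.** Take a segment through the origin in direction $e$, so short that $|\langle e,v\rangle|\le\|v\|/2$ for all $v\in\mathcal D_0(u)$ near it. A step between two points within $\epsilon$ of the segment has a component of norm at most $2\epsilon$ orthogonal to $e$. Hence $\|v\|\le3\epsilon$ and $|\langle e,v\rangle|\le2\epsilon$.

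Any traversal therefore contains a run of iterates, inside the ball of radius $5\epsilon$, that goes from $\langle e,u\rangle\le-\epsilon$ to $\langle e,u\rangle\ge\epsilon$. Along this run, $\Phi$ increases by at least $2\epsilon-O(\epsilon^2)$. By (11), this takes $\Omega(\epsilon^{-(k+1)})$ rounds. ∎
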